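# Order-Optimal Transmission Rates for Observers of Networked Linear Systems with Arbitrarily Many Time Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, how often each sensor of a linear plant must transmit for the state to be estimated with bounded overshoot and bounded gains from measurement noise, disturbances and integrable state perturbations. The answer is a weighted Hautus inequality. The constants depend on the dimensions and the required performance, but not on the time scales. When transmission times can be designed, the inequality is necessary for every deterministic scheme with bounded bursts, event-triggered or not, and periodic sampling attains it. When only maximum allowable transmission intervals are guaranteed, a second weight gives a sufficient condition, which is also necessary for scalar sensors. With two time scales, both conditions reduce to rank tests.

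**Keywords:** Networked control systems, observer design, singularly perturbed systems, Hautus test, Kreiss matrix theorem

## 1. Introduction

Sampling every sensor of a stiff plant at the pace of its fastest mode can waste most of the capacity of a network. This has motivated the study of singularly perturbed networked control systems, see e.g. Abdelrahim et al. (2015) and Wang et al. (2025a). Our starting point is the observer of Wang et al. (2025b) for linear plants with two time scales and noisy outputs. They obtain an input-to-state bound when the maximum allowable transmission interval (MATI) is of order one for the slow signals and of order $\epsilon$ for the fast ones.

Such results give sufficient conditions for one architecture, with the fast signals chosen in advance. They do not tell which sensors must be fast, whether intermediate rates help, or whether a better protocol could transmit far less often. Neighbouring theories do not settle this either. Stability criteria for singularly perturbed impulsive systems (Haidar et al., 2025) concern a given closed loop. Sampled-data observer designs (Karafyllis and Kravaris, 2009) start from a given continuous-time observer. Data-rate theorems and their event-triggered versions (Tatikonda and Mitter, 2004; Khojasteh et al., 2016) are about bits, and do not ask for noise gains that are uniform in the stiffness.

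In this work, we answer these questions for linear plants and for networks that deliver real-valued packets without delay. No small parameter, standard form or hyperbolicity is assumed. The lower bounds concern estimators that also tolerate integrable state perturbations.

There are three contributions.

1. We prove a version of the Kreiss matrix theorem with output injection. A pointwise Hautus inequality, in which each sensor is weighted by its rate, is equivalent to the existence of one constant observer gain with stiffness-independent resolvent bounds (Theorem 1).
2. We show that this inequality characterizes the achievable rates up to constant factors. With designed timing, a sensor must keep up with the *growth rate* $\operatorname{Re}s$ of the approximate modes it is needed for. This holds for every deterministic scheme with bounded bursts, and periodic sampling suffices (Theorem 2). With MATI guarantees only, keeping up with the *modulus* $|s|$ is sufficient, and it is necessary for scalar sensors (Theorem 3).
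3. For two time scales we obtain rank tests that cover oscillatory, defective and singular fast dynamics. Rates strictly between the orders $1$ and $1/\epsilon$ never help (Theorem 4).

Several ingredients are classical. Uniform resolvent conditions are due to Kreiss (1959), and grouping the spectrum to study them goes back to Miller (1968). Russell and Weiss (1994) introduced a Hautus inequality weighted by $\operatorname{Re}s$. We use normalized coprime factors (Meyer and Franklin, 1987), and Lemma 2 is a finite-degree relative of the corona theorem (Carleson, 1962). Our choice of periods is a quantitative form of the non-pathological sampling of Kalman et al. (1963). The closest work we know on Kreiss constants under feedback is Apkarian and Noll (2019, 2023), where they are minimized numerically over a controller structure. Theorem 1 instead characterizes what is attainable from the open-loop data.

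**Notation:** The imaginary unit is $\mathbf i$, $\mathbb C_+:=\{s:\operatorname{Re}s\ge0\}$, and $\sigma:=\operatorname{Re}s$ throughout. Euclidean and induced norms are written $|\cdot|$, and $\|d\|_t:=\sup_{[0,t]}|d|$. For $v=(v_1,\dots,v_N)$, $\|v\|_t:=\max_i\|v_i\|_t$. The matrix $C_S$ stacks the $C_i$ with $i\in S$, and $C$ stacks all of them.

## 2. Problem setting

### 2.1 Plant and observer

Consider a real plant with $N$ sensor nodes,
$$\dot x=Ax+Bd+f,\qquad y_i=C_ix+v_i,\qquad |C_i|\le1, \tag{1}$$
where $x\in\mathbb R^n$. The disturbance $d$ and the noises $v_i$ are locally bounded, and the state perturbation $f$ is locally integrable. No bound is placed on $A$ or $B$. By *the dimensions* we mean $N$ and the sizes of these matrices.

For $M\ge1$, an estimate $\hat x$ has *performance $M$* if, for all initial states, all signals and all $t\ge0$,
$$|x(t)-\hat x(t)|\le M\Big(e^{-t/M}|x(0)-\hat x(0)|+\int_0^te^{-(t-\tau)/M}|f(\tau)|\,d\tau+\|d\|_t+\|v\|_t\Big). \tag{2}$$

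A transmitted input $u$ is modelled by appending it to the state, setting $d=\dot u$, and adding a node that measures $u$. Then (2) is a derivative-input-to-state bound on the state error, of the kind studied by Wang et al. (2025b). The additional term in $f$ treats a later perturbation of the state like an initial error. For a linear observer whose bound holds from every initial time, it follows by superposition.

Node $i$ transmits at times $t^i_1<t^i_2<\cdots\to\infty$, with $t^i_1>t^i_0:=0$. We use two Luenberger observers with a constant gain $L=[L_1\ \cdots\ L_N]$. The *jump observer* follows $\dot{\hat x}=A\hat x$ between transmissions and is updated by
$$\hat x(t)=\hat x(t^-)+\sum_{(i,k):\,t^i_k=t}(t^i_k-t^i_{k-1})\,L_i\big(y_i(t)-C_i\hat x(t^-)\big). \tag{3}$$
The *hold observer* holds the innovations, as in Wang et al. (2025b):
$$\dot{\hat x}=A\hat x+\sum_iL_iq_i,\qquad q_i(t)=y_i(t^i_k)-C_i\hat x(t^i_k)\ \text{ on }[t^i_k,t^i_{k+1}),\ k\ge1, \tag{4}$$
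with $q_i=0$ before $t^i_1$.

### 2.2 Network

Each node has its own transmission times and a nominal rate $r_i\ge1$. We distinguish two regimes.

**Designed timing.** A *scheme* is a deterministic causal map from the records $(y_1,\dots,y_N)$ to the transmission times and to an estimate with $\hat x(0)=0$. It is subject only to the following assumption.

**Assumption 1.** Let $S$ be a set of nodes and $t<t'$. Suppose that two records agree on $[0,t]$ at all nodes, and on $[0,t']$ at the nodes of $S$. If in neither record a node outside $S$ transmits during $(t,t']$, then both give the same $\hat x(t')$.

This allows event-triggering, local processing, feedback from the estimator, packets of arbitrary content, and inference from silence. A scheme *has rates $r$ with constant $M$* if node $i$ always sends at most $M(1+r_it)$ packets in $[0,t]$, for every $t$. This also bounds bursts, so it is stronger than a bound on the long-run average.

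**Imposed timing.** The network chooses the times, subject to $t^i_{k+1}-t^i_k\le\tau^i_{\rm mati}$ for $k\ge0$, and delivers the samples $y_i(t^i_k)$. An estimator is any deterministic causal function of these samples with $\hat x(0)=0$. It may know the whole schedule.

## 3. A rate-weighted Hautus condition

Let $\rho$ be one of the two functions
$$\rho_{\rm des}(s):=\operatorname{Re}s,\qquad \rho_{\rm imp}(s):=|s|,$$
and give node $i$ the weight
$$\theta_i(s):=\frac{r_i}{r_i+\rho(s)}.$$

**Condition $\mathrm H(\rho,K)$.** For all $s\in\mathbb C_+$,
$$(sI-A)^*\big(BB^\top+(1+\sigma)^2I\big)^{-1}(sI-A)+\sum_i\theta_i(s)^2C_i^\top C_i\ \ge\ K^{-2}I. \tag{5}$$

Equivalently, all complex vectors with $(sI-A)\xi=Bd+(1+\sigma)w$ satisfy
$$|\xi|^2\le K^2\Big(|d|^2+|w|^2+\sum_i\theta_i(s)^2|C_i\xi|^2\Big).$$
Thus every approximate mode $\xi e^{st}$ must be visible to a node whose rate is at least of order $\rho(s)$. Multiplying the rates by a constant changes $K$ by at most a constant factor.

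**Theorem 1.** *For every $K$ there is $M$, depending only on $K$ and the dimensions, with the following property. If $\mathrm H(\rho,K)$ holds, there is a real $L$ such that $F:=A-LC$ is Hurwitz and $R(s):=(sI-F)^{-1}$ satisfies*
$$(1+\sigma)|R(s)|+|R(s)B|+\sum_i\theta_i(s)^{-1}|R(s)L_i|\le M,\qquad s\in\mathbb C_+. \tag{6}$$
*Conversely, (6) implies $\mathrm H(\rho,M)$.*

**Proof:** See Appendix A.

Letting $s\to+\infty$ in (6) gives $|L_i|\le Mr_i$. So the rate of a node limits the size of its gain.

## 4. Stability analysis

Given $F$, call a period $h$ *nonresonant* if, for every $\vartheta=\operatorname{Im}(\lambda-\lambda')$ with $\lambda,\lambda'$ eigenvalues of $F$,
$$|\vartheta|h\le\pi\qquad\text{or}\qquad|\sin(\vartheta h/2)|\ge 1/(9n^2).$$
Appendix B shows that nonresonant periods fill at least half of every interval $[\bar h/2,\bar h]$.

We now state the main result.

**Theorem 2 (designed timing).**

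*(a) Suppose $\mathrm H(\rho_{\rm des},K)$ holds, and take $L$ from Theorem 1. There are $\delta,M'>0$, depending only on $K$ and the dimensions, such that the following holds. If each node $i$ transmits with a nonresonant period $h_i\in[\delta/(2r_i),\delta/r_i]$, starting at any time in $(0,h_i]$, then observer (3) has performance $M'$.*

*(b) Suppose a scheme satisfying Assumption 1 has performance $M$ and has rates $r$ with constant $M$. Then $\mathrm H(\rho_{\rm des},K)$ holds, with $K$ depending only on $M$ and $N$.*

**Theorem 3 (imposed timing).**

*(a) Suppose $\mathrm H(\rho_{\rm imp},K)$ holds, and take $L$ from Theorem 1. There are $\delta,M'>0$, depending only on $K$ and the dimensions, such that both (3) and (4) have performance $M'$ for every schedule with $\tau^i_{\rm mati}=\delta/r_i$.*

*(b) Suppose all $y_i$ are scalar and some estimator has performance $M$ for every schedule with $\tau^i_{\rm mati}=1/r_i$. Then $\mathrm H(\rho_{\rm imp},K)$ holds, with $K$ depending only on $M$.*

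**Proof:** See Appendix B for parts (a) and Appendix C for parts (b).

**Remark 1.** By Theorem 2, any scheme as in (b) can be replaced by periodic raw samples and an observer of order $n$. The rate of every node and the performance deteriorate by factors that depend only on $M$ and the dimensions. In particular, the advantage of event-triggering cannot grow without bound with the stiffness. The constants in parts (a) come from a compactness argument and are not explicit.

We next specialize to two time scales:
$$A=\epsilon^{-1}A_f+A_s,\qquad B=\epsilon^{-1}B_f+B_s, \tag{7}$$
where $A_f,A_s,B_f,B_s,C$ are fixed and $\epsilon\to0$, possibly along a sequence. Rates $r(\epsilon)$ are *feasible* if there is $M$ such that, for all small $\epsilon$, performance $M$ is achieved

- with designed timing, by a scheme that has rates $r(\epsilon)$ with constant $M$;
- with imposed timing, for all schedules with $\tau^i_{\rm mati}=1/(Mr_i(\epsilon))$.

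For real $\omega$, let
$$\mathcal N_\omega:=\ker(\mathbf i\omega I-A_f),\qquad \mathcal R_\omega:=\operatorname{im}[\,\mathbf i\omega I-A_f\ \ B_f\,].$$

**Theorem 4.** *Consider (7). Suppose $\liminf\epsilon r_i>0$ for $i\in S$, and $\epsilon r_i\to0$ for $i\notin S$. The rates are feasible with designed timing if and only if:*

1. *$\ker(\lambda I-A_f)\cap\ker C_S=\{0\}$ whenever $\operatorname{Re}\lambda>0$;*
2. *$\mathcal N_\omega\cap\mathcal R_\omega\cap\ker C_S=\{0\}$ for all $\omega$;*
3. *for all $\omega$ and all $\zeta\in\mathbb C_+$, no nonzero $\xi\in\mathcal N_\omega\cap\ker C$ satisfies $(\zeta I-A_s)\xi\in\mathcal R_\omega$.*

*With imposed timing, replace $C$ by $C_S$ in item 3 when $\omega\ne0$. The resulting conditions are sufficient, and they are necessary if the nodes are scalar.*

These conditions depend on the rates only through $S$. Hence any rate $o(1/\epsilon)$ can be lowered to order one.

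**Corollary 1.** *Consider the plant of Wang et al. (2025b),*
$$\dot x_p=A_{11}x_p+A_{12}z_p+B_1u,\qquad \epsilon\dot z_p=A_{21}x_p+A_{22}z_p+B_2u,$$
*with $d=\dot u$ and noisy measurements of $C_{1s}x_p$, $C_{2s}x_p+C_{2f}z_p$ and $u$. Let $A_{22}$ be invertible and $(A_{22},C_{2f})$ observable. Rates of order one at all nodes are feasible with designed timing if and only if $\sup_{t\ge0}|e^{A_{22}t}|<\infty$ and the pair*
$$\Big(A_{11}-A_{12}A_{22}^{-1}A_{21},\ \begin{bmatrix}C_{1s}\\ C_{2s}-C_{2f}A_{22}^{-1}A_{21}\end{bmatrix}\Big)$$
*is detectable. With imposed timing and scalar nodes, they are feasible if and only if one more condition holds: for each imaginary eigenvalue $\mathbf i\omega$ of $A_{22}$, with spectral projector $\Pi_\omega$, the map $(\mathbf i\omega)^{-1}\Pi_\omega A_{21}A_{12}$ is Hurwitz on $\ker(\mathbf i\omega I-A_{22})$.*

**Proof:** See Appendix D for both statements.

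## 5. Illustrative examples

**A fast oscillator.** Consider
$$\dot x_p=-x_p+gz_1,\qquad \epsilon\dot z_1=z_2,\qquad \epsilon\dot z_2=-z_1+x_p,$$
with one node for $x_p$ and one for $z_1$. The reduced pair is observable, and the map in Corollary 1 is multiplication by $-g/2$. If $g>0$, MATIs of order one suffice. If $g\le0$, Theorem 4 shows that the MATI of $z_1$ must be $O(\epsilon)$, although suitably chosen periods of order one still suffice. Giving up control of the timing then costs a factor of order $1/\epsilon$.

**A plant with slow eigenvalues.** Let $\dot x_1=-x_1+x_2/\epsilon$ and $\dot x_2=-x_2$, with one node per coordinate. Both eigenvalues equal $-1$. However, $\mathcal N_0=\mathcal R_0$ is the first coordinate axis. By item 2, node 1 needs a rate of order $1/\epsilon$ under every scheme, however fast node 2 is.

**An intermediate scale.** Let
$$A=\epsilon^{-1/2}I+\epsilon^{-1}\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad B=0,\qquad C=[1\ \ 0].$$
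Since $A$ is normal, its approximate modes are close to its two exact modes, and both are visible in the output. So (5) holds uniformly exactly when $r$ is at least of order $\rho(\epsilon^{-1/2}+\mathbf i\epsilon^{-1})$. The optimal rate is of order $\epsilon^{-1/2}$ with designed timing and $\epsilon^{-1}$ with imposed timing.

## 6. Conclusion

A weighted Hautus inequality determines, up to factors independent of the time scales, the sensor rates needed for the estimate (2). With designed timing, periodic sampling is order-optimal among deterministic schemes with bounded bursts. With MATI guarantees only, oscillations must also be resolved, and the characterization is complete for scalar sensors. Explicit constants, long-run average rates, and a converse for vector sensors under imposed timing remain open.

## Appendix A. Proof of Theorem 1

We write $s-A$ for $sI-A$. The converse follows from the identity
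$$\xi=R(s)\Big(Bd+(1+\sigma)w+\sum_iL_iC_i\xi\Big).$$

For the direct part, take any sequence of data of fixed dimensions satisfying $\mathrm H(\rho,K)$. It suffices to find a subsequence on which (6) can be achieved with bounded $M$. We suppress the sequence index and pass to subsequences freely. The notation $X\lesssim Y$ means $X\le cY$, with $c$ independent of the index, of $s\in\mathbb C_+$ and of the vectors involved. We write $X\asymp Y$ when both directions hold. Put
$$c_s(\xi):=\sum_i\theta_i(s)|C_i\xi|.$$

**Lemma 1.** *Let $g$ be a scalar rational function with $|g|\le1$ on $\mathbb C_+$. Suppose it has at most $n$ poles, counted with multiplicity, all in $\operatorname{Re}s\le-\alpha<0$. Then $|g'(s)|\le4\cdot3^n/\alpha$ for $\operatorname{Re}s\ge-\alpha/4$.*

*Proof.* Multiply $g$ by the product of $(s-\lambda)/(s+\bar\lambda)$ over its poles $\lambda$. The result is analytic in the left half-plane, and is bounded there by one by the maximum principle. For $-\alpha/2\le\operatorname{Re}s\le0$ we have $|s+\bar\lambda|\le3|s-\lambda|$. Hence $|g|\le3^n$ on $\operatorname{Re}s\ge-\alpha/2$, and Cauchy's estimate applies. ∎

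### Clusters

Let $F_0$ be a sequence of real Hurwitz matrices. Number the eigenvalues so that conjugation acts by a fixed permutation. Pass to a subsequence on which each of the finitely many ratios used below has a limit, possibly infinite.

Two eigenvalues belong to the same *cluster* if
$$|\lambda-\lambda'|\lesssim\min\{|\operatorname{Re}\lambda|,|\operatorname{Re}\lambda'|\}.$$
This forces $|\operatorname{Re}\lambda|\asymp|\operatorname{Re}\lambda'|$, so it is an equivalence relation. Choose a representative $-\gamma_j+\mathbf i\omega_j$ of cluster $j$, with conjugate choices for conjugate clusters. A self-conjugate cluster has $|\omega_j|\lesssim\gamma_j$, and we then reset $\omega_j:=0$. Define
$$z_j(s):=(s-\mathbf i\omega_j)/\gamma_j,\qquad s_j:=\gamma_j+\mathbf i\omega_j.$$
An eigenvalue $\lambda$ lies in cluster $j$ exactly when $z_j(\lambda)$ converges to a point of the open left half-plane.

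Write $k\succ j$ if $\gamma_j/\gamma_k\to0$ and $|\omega_j-\omega_k|\lesssim\gamma_k$. In that case put $\zeta_{kj}:=\lim\mathbf i(\omega_j-\omega_k)/\gamma_k$. The relation is transitive, and $k\succ l\succ j$ implies $\zeta_{kj}=\zeta_{kl}$.

Consider a sequence $s\in\mathbb C_+$ along which each $z_k(s)$ converges in $\mathbb C\cup\{\infty\}$. Two distinct clusters $k,l$ with finite limits satisfy $|\omega_k-\omega_l|\lesssim\gamma_k+\gamma_l$. They cannot have $\gamma_k\asymp\gamma_l$, so they are comparable under $\succ$. If some cluster has a finite limit, let $j$ be the least one, and say that $s$ is *located at $j$*. Then
$$z_k(s)\to\zeta_{kj}\ \text{ for }k\succ j,\qquad z_k(s)\to\infty\ \text{ for all other }k\ne j. \tag{A.1}$$
For fixed $z$ with $\operatorname{Re}z>0$, the sequence $\mathbf i\omega_j+\gamma_jz$ is located at $j$, because $\operatorname{Re}z_l\to\infty$ whenever $j\succ l$. In particular, $\{k:k\succ j\}$ is a chain.

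### Output injection

**Lemma 2.** *Let $F_0$ be real and Hurwitz, $R_0(s):=(s-F_0)^{-1}$, and $G(s):=I-R_0(s)P$ with $P$ real. Suppose*
$$|C|\lesssim1,\qquad|G(s)|\lesssim1,\qquad|\xi|\lesssim|G(s)\xi|+c_s(\xi).$$
*Then, along a subsequence, there is a real $L$ such that $|R_0(s)L_i|\lesssim\theta_i(s)$, and $U:=G+R_0LC$ is invertible on $\mathbb C_+$ with $|U(s)^{-1}|\lesssim1$.*

*Proof.* We may assume $C\to C^\infty$.

*Step 1: limits.* Let $\mathcal H_j$ be the space of functions $R_0(s)\ell$, with $\ell$ in the spectral subspace of cluster $j$. In the variable $z=z_j(s)$, its elements have the form $p(z)/q_j(z)$. Here $\deg p<\deg q_j$, and the monic polynomial $q_j$ converges to a Hurwitz polynomial $q_j^\infty$.

The supremum norm on $\mathbb C_+$ is therefore uniformly equivalent to the norm of the coefficients of $p$. Bounded sequences in $\mathcal H_j$ are $O(1/(1+|z|))$ and have uniformly convergent subsequences. We may also assume that $\mathcal H_j$ converges, as a subspace of coefficient vectors, to a space $\mathcal H_j^\infty$.

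Let $h=\sum_jh_j$, with $h_j\in\mathcal H_j$ and $h_j\to h_j^\infty$. If $s$ is located at $j$ and $z_j(s)\to z$, then (A.1) gives
$$h(s)\to h_j^\infty(z)+\sum_{k\succ j}h_k^\infty(\zeta_{kj}). \tag{A.2}$$
If $s$ is located nowhere, then $h(s)\to0$.

A bounded sum $h$ has bounded components. Otherwise, divide by the largest norm of a component and pass to limits, which are not all zero. By (A.2), each limit is constant on $\operatorname{Re}z>0$. Being strictly proper, it is zero, a contradiction.

Hence $G=I+\sum_jG_j$, where the columns of $G_j$ lie in $\mathcal H_j$ and $G_j\to G_j^\infty$.

*Step 2: design in the limit.* Let $S_j:=\{i:\rho(s_j)\lesssim r_i\}$. For both choices of $\rho$, the following hold.

- If $k\succ j$, then $\rho(s_j)\lesssim\rho(s_k)$, so $S_k\subset S_j$.
- For fixed $\operatorname{Re}z>0$, we have $\rho(\mathbf i\omega_j+\gamma_jz)\asymp\rho(s_j)$. So $\theta_i\to0$ at these points when $i\notin S_j$.

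We construct matrices $h^\infty_{ji}$, $i\in S_j$, with columns in $\mathcal H_j^\infty$. Writing
$$u_j:=G_j^\infty+\sum_{i\in S_j}h^\infty_{ji}C_i^\infty,\qquad D_j:=I+\sum_{k\succ j}u_k(\zeta_{kj}),$$
we require $D_j+u_j(z)$ to be invertible for all $z\in\mathbb C_+$.

Suppose this has been done for all $k\succ j$. Then $D_j$ is invertible. Indeed, it equals either $I$ or $D_l+u_l(\zeta_{lj})$, where $l$ is the least cluster above $j$.

Pass to the limit in the assumed lower bound at $s=\mathbf i\omega_j+\gamma_jz$. Since $S_k\subset S_j$ for $k\succ j$, the terms $h_{ki}^\infty C_i^\infty$ in $D_j$ vanish on $\ker C^\infty_{S_j}$. We obtain
$$|\xi|\lesssim|(D_j+G_j^\infty(z))\xi|\qquad\text{for }\xi\in\ker C^\infty_{S_j}. \tag{A.3}$$
The constant does not depend on $z$, so (A.3) extends by continuity from $\operatorname{Re}z>0$ to $\mathbb C_+$.

Define $Hh:=\lim_{z\to\infty}zh(z)$ and $(\Phi h)(z):=zh(z)-Hh$. The operator $\Phi$ preserves $\mathcal H_j$, where it replaces $\ell$ by $(F_0-\mathbf i\omega_j)\ell/\gamma_j$. It therefore preserves $\mathcal H_j^\infty$. On that space its eigenvalues are roots of $q_j^\infty$, so it is Hurwitz, and $h(z)=H(z-\Phi)^{-1}h$. In a basis, we can thus write
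$$G_j^\infty(z)=H(z-\Phi)^{-1}\Gamma.$$

The pair $(\Phi-\Gamma D_j^{-1}H,\ C^\infty_{S_j}D_j^{-1}H)$ is detectable. To see this, let $\psi$ be an unobservable eigenvector with eigenvalue $z\in\mathbb C_+$, and put $\xi:=-D_j^{-1}H\psi$. Then
$$\psi=(z-\Phi)^{-1}\Gamma\xi,\qquad C^\infty_{S_j}\xi=0,\qquad(D_j+G_j^\infty(z))\xi=0.$$
By (A.3), $\xi=0$ and hence $\psi=0$, a contradiction.

Choose $Y=[Y_i]_{i\in S_j}$ such that $\Phi':=\Phi-(\Gamma+YC^\infty_{S_j})D_j^{-1}H$ is Hurwitz, and set $h^\infty_{ji}:=H(z-\Phi)^{-1}Y_i$. Then
$$\det(D_j+u_j(z))=\det D_j\,\frac{\det(z-\Phi')}{\det(z-\Phi)}\ne0\qquad\text{on }\mathbb C_+.$$

We make conjugate choices for conjugate clusters. If $j$ is self-conjugate, so is every $k\succ j$, and $\zeta_{kj}=0$. The data at $j$ are then real, and we take $Y$ real.

*Step 3: return to the sequence.* Choose $h_{ji}\to h_{ji}^\infty$ with columns in $\mathcal H_j$, and define $L_i$ by
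$$R_0L_i=\sum_{j:\,i\in S_j}h_{ji}.$$
By symmetry, $L$ and its complex conjugate have the same limiting components. We may therefore replace $L$ by its real part.

We have $|h_{ji}(s)|\lesssim\gamma_j/(\gamma_j+|s-\mathbf i\omega_j|)$. Also $\rho(s)\le2\rho(s_j)+|s-\mathbf i\omega_j|$ and $\gamma_j\le\rho(s_j)\lesssim r_i$. Hence $|h_{ji}|\lesssim1$ and $\rho|h_{ji}|\lesssim r_i$, which together give $|R_0L_i|\lesssim\theta_i$.

Finally, by (A.2), any sequence of values $U(s)$ has a subsequence converging to $I$ or to some $D_j+u_j(z)$ with $z\in\mathbb C_+$. These limits are invertible. So the least singular value of $U$ is uniformly bounded below for all large indices. ∎

### Induction on the dimension

Lemma 2 does not yet control the overshoot term $\sigma|R(s)|$. We obtain it by splitting off one spectral block at a time.

Say that $(A,B,C)$ has property (T) if $BB^\top>0$, $|C|\lesssim1$, and
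$$(s-A)\xi=Bd+\sigma w\quad\Longrightarrow\quad|\xi|\lesssim|d|+|w|+c_s(\xi).$$
We prove by induction on $n$, for any number of columns of $B$, that (T) yields along a subsequence a real $L$ with $A-LC$ Hurwitz and
$$\sigma|R|+|RB|+\sum_i\theta_i^{-1}|RL_i|\lesssim1. \tag{A.4}$$
Condition $\mathrm H(\rho,K)$ implies (T) for $(A,[B\ I],C)$, so this proves the theorem. The case $n=0$ is empty.

*Step 1: normalization.* For $\beta\ge0$, put $B_\beta:=[B\ \ \beta I]$. Let $P>0$ be the stabilizing solution of
$$AP+PA^\top-P^2+B_\beta B_\beta^\top=0.$$
Set $F_0:=A-P$, $R_0:=(s-F_0)^{-1}$ and $G:=R_0\,(s-A)=I-R_0P$. Expanding gives
$$(s-F_0)(s-F_0)^*=(s-A)(s-A)^*+B_\beta B_\beta^\top+2\sigma P.$$
Hence $|G|\le1$ and $|R_0B_\beta|\le1$ on $\mathbb C_+$.

The Riccati equation also reads
$$P^2=B_\beta B_\beta^\top+2\sigma P-(s-A)P-P(s-A)^*.$$
For any vector $p$, this implies $|Pp|\le|B_\beta^\top p|+2\sigma|p|+2|(s-A)^*p|$. Therefore
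$$(s-F_0)(s-F_0)^*\le16\big((s-A)(s-A)^*+B_\beta B_\beta^\top+\sigma^2I\big).$$
Consequently, there are matrices $Z_k(s)$ of norm at most $4$ with
$$s-F_0=(s-A)Z_1+B_\beta Z_2+\sigma Z_3. \tag{A.5}$$

*Step 2: choice of $\beta$.* We choose $\beta>0$ so that
$$(s-A)\xi=(s-F_0)\eta+\sigma w\quad\Longrightarrow\quad|\xi|\lesssim|\eta|+|w|+c_s(\xi). \tag{A.6}$$
By (A.5), the premise gives
$$(s-A)(\xi-Z_1\eta)=B_\beta Z_2\eta+\sigma(Z_3\eta+w).$$
If $\sigma\ge\beta$, the contribution of the block $\beta I$ can be absorbed into the last term. Then (T) proves (A.6) for $\sigma\ge\beta$, with a constant $K_1\ge1$ *independent of $\beta$*.

Let $\alpha(\beta)$ be the distance from the spectrum of $F_0$ to the imaginary axis. It is continuous, and $\alpha(0)>0$. For a fixed plant, $P/\beta\to I$ as $\beta\to\infty$, so $\alpha(\beta)/\beta\to1$. We can therefore choose $\beta>0$ with
$$\alpha(\beta)=8\cdot3^nK_1\,\beta.$$

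Now let $\sigma<\beta$ and $s':=\beta+\mathbf i\operatorname{Im}s$. Lemma 1, applied to $p^*Gp'$ for unit vectors $p,p'$, gives $|G(s)-G(s')|\le1/(2K_1)$. Also $c_{s'}\le c_s$. Using (A.6) at $s'$ with $\eta=G(s')\xi$ and $w=0$, we obtain
$$|\xi|\le2K_1\big(|G(s)\xi|+c_s(\xi)\big). \tag{A.7}$$
The premise of (A.6) means $G(s)\xi=\eta+\sigma R_0w$, and $\sigma|R_0|\le\beta|R_0|\le1$. Thus (A.6) and (A.7) hold on all of $\mathbb C_+$.

*Step 3: a first gain.* Lemma 2 provides a gain $\tilde L$. With $\tilde F:=A-\tilde LC$, we have $U=R_0\,(s-\tilde F)$. So $\tilde F$ is Hurwitz, with resolvent $\tilde R=U^{-1}R_0$, and
$$\beta|\tilde R|+|\tilde RB|+\sum_i\theta_i^{-1}|\tilde R\tilde L_i|\lesssim1. \tag{A.8}$$

The triple $(\tilde F,B,C)$ has property (T). Indeed, if $(s-\tilde F)\xi=Bd+\sigma w$, then the premise of (A.6) holds with $\eta=R_0(Bd-\tilde LC\xi)$, and $|\eta|\lesssim|d|+c_s(\xi)$.

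Moreover, $\tilde F$ has an eigenvalue $\lambda$ with $|\operatorname{Re}\lambda|\lesssim\beta$. Suppose instead that the distance $\tilde\alpha$ from its spectrum to the imaginary axis satisfies $\tilde\alpha/\beta\to\infty$. The function
$$g:=\det U^{-1}=\frac{\det(s-F_0)}{\det(s-\tilde F)}$$
satisfies $|g|\asymp1$ on $\mathbb C_+$. It vanishes at an eigenvalue $\lambda_0$ of $F_0$ with $|\operatorname{Re}\lambda_0|=\alpha(\beta)\asymp\beta$. Lemma 1 then gives $|g(\mathbf i\operatorname{Im}\lambda_0)|\lesssim\beta/\tilde\alpha\to0$, a contradiction.

*Step 4: splitting.* Put $\omega:=0$ if $|\operatorname{Im}\lambda|\lesssim\beta$. Otherwise put $\omega:=\operatorname{Im}\lambda$, with $|\omega|/\beta\to\infty$. By (A.8), we may assume that $T:=\beta\tilde R(\beta+\mathbf i\omega)$ converges.

The eigenvalues of $T$ with nonzero limit correspond to the eigenvalues of $\tilde F$ within $O(\beta)$ of $\mathbf i\omega$, and these include $\lambda$. Let $\Pi\ne0$ be their Riesz projector. Integrating the resolvent of $T$ over a fixed contour shows that $\Pi$ and $T^{-1}\Pi$ are bounded. Hence $|(\tilde F-\mathbf i\omega)\Pi|\lesssim\beta$.

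It follows that $\sigma|\tilde R\Pi|\lesssim1$. This comes from a Neumann series when $\sigma$ exceeds a large constant times $\beta$, and from (A.8) otherwise.

If $\omega=0$, then $\Pi$ is real. Otherwise $\Pi$ and its conjugate belong to disjoint sets of eigenvalues, and we replace $\Pi$ by their sum. After a real change of basis with bounded condition number,
$$\tilde F=\operatorname{diag}(F_a,F_b),\qquad B=\begin{bmatrix}B_a\\B_b\end{bmatrix},\qquad C=[C_a\ \ C_b].$$
Here $F_b$ has order less than $n$, and $R_a:=(s-F_a)^{-1}$ satisfies $\sigma|R_a|+|R_aB_a|\lesssim1$.

The triple $(F_b,B_b,C_b)$ has property (T). Indeed, $B_bB_b^\top>0$, and given $(s-F_b)\xi_b=B_bd+\sigma w$, we can apply (T) for $(\tilde F,B,C)$ to $\xi=(R_aB_ad,\xi_b)$. The induction hypothesis provides a gain $L^b$, with resolvent $R_b:=(s-F_b+L^bC_b)^{-1}$.

Set $L':=\begin{bmatrix}0\\L^b\end{bmatrix}$ and $L:=\tilde L+L'$. Then $A-LC$ is block triangular and Hurwitz, and
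$$R=\begin{bmatrix}R_a&0\\-R_bL^bC_aR_a&R_b\end{bmatrix}.$$
Hence $\sigma|R|\lesssim1$ and $|RL_i'|\lesssim\theta_i$. The identity $R=(I-RL'C)\tilde R$ and (A.8) give $|RB|\lesssim1$ and $|R\tilde L_i|\lesssim\theta_i$. This proves (A.4). ∎

## Appendix B. Proof of Theorems 2(a) and 3(a)

**Lemma 3.** *Let $F$ be Hurwitz and satisfy (6). There are spectral projectors $\Pi_j$ of $F$ summing to $I$, and eigenvalues $-\gamma_j+\mathbf i\omega_j$ with $\gamma_j\ge1/M$, such that*
$$|e^{Ft}\Pi_j|\le M_1e^{-\gamma_jt/M_1},\qquad|(F-\mathbf i\omega_j)\Pi_j|+|\Pi_jB|\le M_1\gamma_j,\qquad|\Pi_jL_i|\le M_1\gamma_j\theta_i(s_j).$$
*Here $s_j=\gamma_j+\mathbf i\omega_j$, and $M_1\ge1$ depends only on $M$ and the dimensions.*

*Proof.* We again argue along sequences. Use the clusters of $F$, without resetting any $\omega_j$. The bound $\gamma_j\ge1/M$ follows from $|R(\mathbf i\omega_j)|\le M$.

We may assume that $T_j:=\gamma_jR(s_j)$ converges. Its eigenvalues are $1/(1-z_j(\lambda))$. For $\lambda$ in cluster $j$, $z_j(\lambda)$ tends to a point of the open left half-plane. For the other eigenvalues it tends to $\infty$ or to an imaginary point. So the two groups of eigenvalues of $T_j$ have disjoint limits.

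It follows that the Riesz projector $\Pi_j$ and the matrix $X_j:=(F-\mathbf i\omega_j)\Pi_j/\gamma_j=(I-T_j^{-1})\Pi_j$ converge. The limit of $X_j-(I-\Pi_j)$ is Hurwitz, which gives the exponential bound. The bounds on $\Pi_jB$ and $\Pi_jL_i$ follow from $\Pi_j=(s_j-F)\Pi_jR(s_j)$ and (6). ∎

In the rest of this appendix, implicit constants depend only on $K$ and the dimensions. Let $\delta\le1$, $\bar h_i:=\delta/r_i$ and $a:=1/(2MM_1)$.

### Kernels

Put $\nu_j:=\omega_j$ for designed timing and $\nu_j:=0$ for imposed timing. Define
$$k_{ij}(t):=e^{(F+a-\mathbf i\nu_j)t}\Pi_jL_i\quad(t\ge0),\qquad k_{ij}(t):=0\quad(t<0).$$
In both regimes, $\gamma_j+|\omega_j-\nu_j|\lesssim\rho(s_j)$. Since $\theta_i\rho\le r_i$, Lemma 3 gives
$$\int|k_{ij}|\lesssim1,\qquad\sup|k_{ij}|+\operatorname{Var}_{\mathbb R}k_{ij}\lesssim r_i. \tag{B.1}$$

### Sampling discrepancy

Let $\mu_i$ be the measure with mass $t^i_k-t^i_{k-1}$ at $t^i_k$. We claim that, for every bounded interval $J\subset(0,\infty)$ and every $\vartheta=\nu_{j'}-\nu_j$,
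$$\Big|\int_Je^{\mathbf i\vartheta\tau}(d\mu_i-d\tau)\Big|\lesssim\bar h_i. \tag{B.2}$$
For $\vartheta=0$, this holds for any schedule with gaps at most $\bar h_i$. That covers imposed timing.

Now consider a nonresonant period $h$. Changing the first mass to $h$ costs at most $h$.

- If $|\vartheta|h>\pi$, the geometric sum is at most $h/|\sin(\vartheta h/2)|\le9n^2h$, and the Lebesgue integral is at most $2/|\vartheta|\le h$.
- If $0<|\vartheta|h\le\pi$, then $he^{\mathbf i\vartheta t}=\chi\int_{t-h/2}^{t+h/2}e^{\mathbf i\vartheta\tau}d\tau$, where $\chi=(\vartheta h/2)/\sin(\vartheta h/2)=1+O(|\vartheta|h)$. Summing over the samples bounds the discrepancy by $2|\chi-1|/|\vartheta|+O(h)\lesssim h$.

This proves (B.2). Integration by parts, as in Koksma's inequality, then gives for $\varphi$ of bounded variation
$$\Big|\int_{(0,t]}\varphi(\tau)e^{\mathbf i\vartheta\tau}(d\mu_i-d\tau)\Big|\lesssim\bar h_i\big(\sup|\varphi|+\operatorname{Var}\varphi\big). \tag{B.3}$$
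Combining this with (B.1),
$$\int|k_{ij}(t-\tau)|\,(d\mu_i+d\tau)\lesssim1. \tag{B.4}$$

We also verify that nonresonant periods fill half of $[\bar h/2,\bar h]$. Only frequencies with $|\vartheta|\bar h>\pi$ exclude any period. For each of them, $|\vartheta|h/2$ ranges over an interval of length $\ell>\pi/4$. The set $\{|\sin|<c\}$ meets this interval in at most $\ell/\pi+2$ pieces, each of length at most $\pi c$. So it covers a fraction at most $9c$. There are at most $n^2/2$ such values of $|\vartheta|$, and $c=1/(9n^2)$.

### Jump observer

Fix $T$, let $\tilde x(t):=e^{at}(x(t)-\hat x(t))$, and put
$$E:=\sup_{[0,T]}|\tilde x|<\infty,\qquad\Delta:=|\tilde x(0)|+\int_0^Te^{a\tau}|f|\,d\tau+e^{aT}(\|d\|_T+\|v\|_T).$$
By (1) and (3),
$$d\tilde x=\big((F+a)\tilde x+e^{at}(Bd+f)\big)dt-\sum_ie^{at}L_iv_i\,d\mu_i-\sum_iL_iC_i\tilde x(t^-)(d\mu_i-dt).$$
Variation of constants gives
$$\tilde x(t)=\tilde x_0(t)+\sum_{i,j}e^{\mathbf i\nu_jt}b_{ij}(t), \tag{B.5}$$
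where $\tilde x_0$ collects the contributions of $\tilde x(0),d,f,v$, and
$$b_{ij}(t):=-\int_{(0,t]}k_{ij}(t-\tau)e^{-\mathbf i\nu_j\tau}C_i\tilde x(\tau^-)(d\mu_i-d\tau). \tag{B.6}$$
By Lemma 3 and (B.4), $|\tilde x_0|\lesssim\Delta$ and $|b_{ij}|\lesssim E$ on $[0,T]$. By Fubini's theorem and (B.1), on any interval $J\subset[0,T]$,
$$\operatorname{Var}_Jb_{ij}\lesssim(\operatorname{Var}k_{ij})\,E\,(|J|+\bar h_i)\lesssim(r_i|J|+\delta)E. \tag{B.7}$$

Let $E_i:=\max_j\sup_{[0,T]}|b_{ij}|$, and substitute (B.5) into (B.6). By (B.4), the term $\tilde x_0$ contributes $O(\Delta)$, and a term $b_{lj'}$ with $r_l>r_i$ contributes $O(E_l)$.

For a term with $r_l\le r_i$, we apply (B.3) to $\varphi(\tau):=k_{ij}(t-\tau)C_ib_{lj'}(\tau^-)$. Divide $[0,t]$ into consecutive intervals $J$ of length $\bar h_i$, the last possibly shorter. By (B.7), $\operatorname{Var}_Jb_{lj'}\lesssim\delta E$ on each of them. By (B.1),
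$$\sum_J\sup_{\tau\in J}|k_{ij}(t-\tau)|\lesssim\bar h_i^{-1}+r_i\lesssim\bar h_i^{-1}.$$
Hence $\sup|\varphi|+\operatorname{Var}\varphi\lesssim r_iE+\delta E/\bar h_i\lesssim r_iE$, and this term contributes $O(\delta E)$. Altogether,
$$E_i\lesssim\Delta+\delta E+\sum_{l:\,r_l>r_i}E_l. \tag{B.8}$$

These inequalities are triangular. Proceeding from the fastest node to the slowest gives $E_i\lesssim\Delta+\delta E$ for all $i$. Then (B.5) gives $E\lesssim\Delta+\delta E$. For small $\delta$ we obtain $E\lesssim\Delta$, and multiplication by $e^{-aT}$ yields (2).

### Hold observer

Here $\nu_j=0$. Equation (B.5) holds with $|\tilde x_0|\lesssim\Delta$ and
$$b_{ij}(t)=-\int_0^tk_{ij}(t-\tau)C_i\big(e^{a(\tau-\tau_i)}\tilde x(\tau_i)-\tilde x(\tau)\big)d\tau.$$
In this formula $\tau_i$ is the last transmission time of node $i$ up to $\tau$, and the held term is omitted before $t^i_1$.

By (B.1), $b_{ij}$ has Lipschitz constant $O(r_iE)$, and the initial interval contributes $O(\delta E)$. Afterwards $e^{a(\tau-\tau_i)}=1+O(\delta)$, and each $b_{lj'}$ with $r_l\le r_i$ changes by $O(\delta E)$ between $\tau_i$ and $\tau$. So (B.8) holds again, and (2) follows. ∎

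## Appendix C. Proof of Theorems 2(b) and 3(b)

Suppose $\mathrm H(\rho,1/\eta)$ fails. Then there are $s=\sigma+\mathbf i\omega\in\mathbb C_+$, a unit vector $\xi$, and vectors $d_0,w$ with
$$(s-A)\xi=Bd_0+(1+\sigma)w,\qquad|d_0|,\ |w|,\ \theta_i(s)|C_i\xi|\le\eta.$$
We derive a contradiction when $\eta$ is small in terms of the stated constants.

For $|c|=1$ and $T\ge0$, the signals
$$(x,d,f)(t)=\operatorname{Re}\big(ce^{s(t-T)}(\xi,d_0,(1+\sigma)w)\big) \tag{C.1}$$
solve (1). For any one time $t'$, we can choose $c$ so that $|x(t')|\ge\frac12e^{\sigma(t'-T)}$.

By (2), zero data produce the zero estimate. Take $t'=T$. If the noise cancels all data up to time $T$, then (2) gives
$$\tfrac12\le M\big(e^{-T/M}+(M+1)\eta+\|v\|_T\big), \tag{C.2}$$
where we used $(1+\sigma)/(\sigma+1/M)\le M$.

### Imposed timing

Fix $\Lambda>\pi$ and schedule each node as follows.

- If $|s|\le\Lambda r_i$, use any admissible schedule. The noise-free samples up to time $T$ have size at most $|C_i\xi|\le(1+\Lambda)\eta$.
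- Otherwise, if $|\omega|\ge\pi r_i$, sample at zeros of the scalar signal $C_ix(t)$, spaced by $\pi/|\omega|\le1/r_i$.
- In the remaining case, $\sigma>(\Lambda-\pi)r_i$. Sample at the positive times of the form $T+(k+\frac12)/r_i$, $k\in\mathbb Z$. The noise-free samples up to time $T$ have size at most $e^{-(\Lambda-\pi)/2}$.

Noise of size at most $\max\{(1+\Lambda)\eta,\,e^{-(\Lambda-\pi)/2}\}$ cancels all these samples. Choosing $T$ and $\Lambda$ large, and then $\eta$ small, in terms of $M$ alone, contradicts (C.2).

### Designed timing

If $\sigma\le1$, then $\theta_i\ge1/2$. The noise $v=-Cx$ cancels all data and satisfies $\|v\|_T\le2\eta$. This contradicts (C.2) for large $T$ and small $\eta$.

Let $\sigma>1$. Put $\Lambda:=24M$, $\ell:=(\ln\Lambda)/\sigma$ and $T_k:=k\ell$, and fix an integer $q>2NM$. Call node $i$ *slow* if $r_i\ell\le1/(2NM)$, and let $S$ be the set of the other nodes. In $[0,T_q]$, the slow nodes together send at most
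$$NM+q/2<q \tag{C.3}$$
packets. For $i\in S$, we have $|C_i\xi|\le\eta':=(1+2NM\ln\Lambda)\eta$.

For $k=0,\dots,q-1$, define an execution $X_k$ as follows. Take (C.1) with $T=T_k$, and choose $c$ so that $|x(T_{k+1})|\ge\Lambda/2=12M$. At the nodes of $S$, let $v_i=-C_ix$ at all times. At the slow nodes, let $v_i=-C_ix$ on $[0,T_k]$ and $v_i=0$ afterwards.

Summing geometric series shows that the sum of any subset of these executions satisfies, on $[0,T_q]$,
$$|x(0)|\le2,\qquad\|d\|_{T_q}+\int_0^{T_q}|f|\le6\Lambda^q\eta,\qquad\|v\|_{T_q}\le\max\{2,\,2\Lambda^q\eta'\}.$$
Take $\eta$ so small that $6\Lambda^q\eta'\le1$. By (2), every such sum has estimation error at most $5M$ on $[0,T_q]$.

We now construct sums $Y_k$ of subsets of $\{X_0,\dots,X_{k-1}\}$ in which a slow node transmits during each of $(T_0,T_1],\dots,(T_{k-1},T_k]$. Start with $Y_0=0$.

The records of $Y_k$ and $Y_k+X_k$ agree on $[0,T_k]$, so their transmissions agree there. At the nodes of $S$, the records agree at all times. Suppose that neither execution has a slow transmission in $(T_k,T_{k+1}]$. By Assumption 1, their estimates at $T_{k+1}$ coincide. Their states differ by at least $12M$, while each error is at most $5M$, which is impossible.

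So one of the two has a slow transmission in $(T_k,T_{k+1}]$, and we take it as $Y_{k+1}$. The execution $Y_q$ has at least $q$ slow transmissions, contradicting (C.3). ∎

## Appendix D. Proof of Theorem 4 and Corollary 1

By Theorems 2 and 3, it suffices to show that items 1–3 hold exactly when $\mathrm H(\rho,K)$ holds for one $K$ and all small $\epsilon$.

### Sufficiency

Suppose there is no such $K$. Along a sequence $\epsilon\to0$, there are $s\in\mathbb C_+$ and unit vectors $\xi\to\xi_0$ with
$$(s-A)\xi=Bd+(1+\sigma)w,\qquad d,\ w,\ \theta_i(s)C_i\xi\to0.$$
The sequence $\epsilon s$ is bounded, since otherwise division by $|s|$ would give $\xi_0=0$. We may assume $\epsilon s\to\lambda$. Then $(\lambda-A_f)\xi_0=0$. For $i\in S$ the weight $\theta_i(s)$ is bounded below, so $C_S\xi_0=0$. By item 1, $\lambda=\mathbf i\omega$ for some real $\omega$.

Put $\zeta:=s-\mathbf i\omega/\epsilon$, and let $Q$ be the orthogonal projector onto $\mathcal R_\omega^\perp$. Then
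$$Q(\zeta-A_s)\xi=QB_sd+(1+\operatorname{Re}\zeta)Qw.$$
If $\zeta$ is unbounded, we obtain $Q\xi_0=0$, contradicting item 2.

Otherwise we may assume $\zeta\to\zeta_0\in\mathbb C_+$, and then $(\zeta_0-A_s)\xi_0\in\mathcal R_\omega$. With designed timing, or when $\omega=0$, $\rho(s)$ is bounded, and so $C\xi_0=0$. In every case this contradicts item 3.

### Necessity

If item 1 fails at $(\lambda,\xi_0)$, take $s=\lambda/\epsilon$, $\xi=\xi_0$ and $d=0$. Then $w=O(\epsilon)$, $C_S\xi=0$, and $\theta_i\to0$ for $i\notin S$.

If item 2 fails at $(\omega,\xi_0)$, write $\xi_0=(\mathbf i\omega-A_f)p+B_fg$. For $\kappa>0$, take
$$s=(\mathbf i\omega+\kappa)/\epsilon,\qquad\xi=\xi_0-\kappa p,\qquad d=\kappa g.$$
Then $(s-A)\xi-Bd=-\kappa^2p/\epsilon+O(1)$, so $w=O(\kappa+\epsilon/\kappa)$. Also $C_S\xi=O(\kappa)$, and $\theta_i\le\epsilon r_i/\kappa$. Let $\epsilon\to0$ and then $\kappa\to0$.

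If item 3 fails at $(\omega,\zeta,\xi_0)$, write $(\zeta-A_s)\xi_0=(\mathbf i\omega-A_f)p+B_fg$. Take
$$s=\mathbf i\omega/\epsilon+\zeta,\qquad\xi=\xi_0-\epsilon p,\qquad d=\epsilon g.$$
Then $w=O(\epsilon)$. For each node, either $C_i\xi=O(\epsilon)$, or the timing is imposed with $\omega\ne0$ and $i\notin S$, in which case $\theta_i\to0$.

In all three cases no uniform $K$ exists. This proves Theorem 4. ∎

### Corollary 1

Order the state as $(x_p,u,z_p)$. Fixed rescalings ensure $|C_i|\le1$ and do not affect feasibility. We have $S=\emptyset$, $B_f=0$ and
$$A_f=\begin{bmatrix}0&0&0\\0&0&0\\A_{21}&B_2&A_{22}\end{bmatrix},\qquad A_s=\begin{bmatrix}A_{11}&B_1&A_{12}\\0&0&0\\0&0&0\end{bmatrix}.$$

Items 1 and 2 say that $A_f$ has no eigenvalue with positive real part and that its imaginary eigenvalues are semisimple. Since $A_{22}$ is invertible, $A_f$ is similar to $\operatorname{diag}(0,A_{22})$. So these items are equivalent to boundedness of $e^{A_{22}t}$ for $t\ge0$.

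At $\omega=0$, the space $\mathcal N_0$ is given by $z_p=-A_{22}^{-1}(A_{21}x_p+B_2u)$, and $\mathcal R_0=\{(0,0,z)\}$. The condition $C\xi=0$ forces $u=0$. Item 3 is then the Hautus test for detectability of the stated pair.

At $\omega\ne0$, the elements of $\mathcal N_\omega$ are $(0,0,z)$ with $A_{22}z=\mathbf i\omega z$. With designed timing, item 3 holds because $(A_{22},C_{2f})$ is observable. With imposed timing, no output is available in item 3, and the inclusion $(\zeta-A_s)(0,0,z)\in\mathcal R_\omega$ is equivalent to
$$\zeta z-(\mathbf i\omega)^{-1}A_{21}A_{12}z\in\operatorname{im}(\mathbf i\omega-A_{22}).$$
By semisimplicity, this image equals $\ker\Pi_\omega$. So item 3 says that $(\mathbf i\omega)^{-1}\Pi_\omega A_{21}A_{12}$ has no eigenvalue in $\mathbb C_+$ on $\ker(\mathbf i\omega-A_{22})$. ∎
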